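# Shared Shadows: The Sharp False Positive Rate of Conformal Backdoor Detection with Overlapping Shadow Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The certified backdoor detector CBD controls false alarms by ranking a model against $N$ shadow models, all trained from one small validation pool. We determine what this sharing of data costs. Suppose each shadow model uses a random $1/k$ fraction of the pool, and let $\tau$ be the nominal false positive rate. Define $L(x)\ge1$ by $L(x)^{L(x)}=x$, so that $L(x)\sim\log x/\log\log x$. For every learning algorithm and all exchangeable data, we prove that the false positive rate is at most $\tau+(L(k)+3)/k$. Existing tools give about $2\tau$, or $\tau+O(k^{-1/2})$ for i.i.d. data. The logarithmic factor is unavoidable, and we find its leading constant. The worst-case excess over $\tau$ is asymptotic to $\frac{1-\tau}{2k}L(\min\{N,k\})$ for i.i.d. data, and to $\frac{1-\tau}{2k}L(\min\{N,k^2\})$ for exchangeable data. The proof also gives a degeneracy version of the Erdős–Ko–Rado theorem.

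## 1 Introduction

A backdoored classifier behaves normally until its input carries an attacker's trigger. Xiang, Xiong and Li [1] introduced CBD, a detector with two guarantees: a condition under which an attack must be caught, and a bound on the false positive rate (FPR). CBD computes a scalar, the *local dominant probability* (LDP), for the inspected model and for $N$ benign shadow models. It raises an alarm when the inspected value ranks near the top.

The FPR bound [1, Thm. 4.2] assumes that the shadow LDPs are i.i.d. from a law that stochastically dominates the benign law. However, all shadow models are trained from the same validation pool. Their LDPs are i.i.d. given the pool, but an unlucky pool can break the dominance even when it holds on average. Disjoint training sets would avoid this, but a pool $k$ times the size of a training set supplies only $k$ of them. This raises a question: *how often does CBD accuse a benign model when its shadow models share their data?*

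In this paper, we answer the question in the worst case over learning algorithms, leaving the alarm rule unchanged. Our contributions are as follows.

- We prove that the FPR exceeds its nominal value $\tau$ by at most $(L(k)+3)/k$, for every $N$ and with no stability assumption on training.
- We determine the worst-case excess, including its leading constant. It grows with $N$ until $N=k$ for i.i.d. data, and until $N=k^2$ for exchangeable data, where it ends up twice as large.
- We bound the worst case from both sides for small pools, and derive results for general resampling schemes and for Kneser graphs.

## 2 Related Work

**Shadow Models for Backdoor Detection.** Meta-classification detectors learn from many shadow models [2]. CBD instead uses them as a conformal calibration set, and its Beta bound parallels Vovk's training-conditional analysis [3]. We know of no analysis of its FPR that accounts for shared data.

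**Calibration Without Joint Exchangeability.** An average of valid p-values is valid up to a factor of two [4, 5]. For integer $k$, averaging over partitions of the pool gives $\mathrm{FPR}\le2(1+\tau k)/(k+1)$. For i.i.d. data, Hoeffding's inequality for U-statistics [6], a standard tool in subsampling [7], gives $\tau+O(k^{-1/2})$. Barber and Ramdas [8] prove a factor-two bound for Monte Carlo tests with forward–backward kernels, and an additive bound for kernels close to independence in total variation. Our kernel moves from a set to a disjoint set. It has a negative eigenvalue and is far from independence when $n\gg k$, where $n$ is the set size. Batch predictive inference [9] obtains valid coverage by a different procedure, for statistics that are monotone in per-sample scores. The LDP of a trained model need not have that form.

**Kneser Graphs.** The maximum degree of induced subgraphs of the Kneser graph is studied in [10, 11]. Our problem concerns their degeneracy. Like [11], we use Lovász's spectral decomposition [12]. Our lower bound builds on an observation in [11, Example 2.1]: in a union of stars, sets containing several centers have smaller degree.

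## 3 Calibration with a Shared Pool

### 3.1 Problem Definition

**Detector.** For a $K$-class classifier $f$ and probe points with $f(x_i)=i$, the LDP is
$$s=\max_{c}\frac1K\sum_{i=1}^K\mathbb P\big(f(x_i+\sigma Z)=c\big),\qquad Z\sim\mathcal N(0,I).$$
With significance level $\alpha$ and $m$ assumed outliers, CBD alarms exactly when at most $r=m+\lfloor\alpha(N-m+1)\rfloor$ shadow LDPs are at least as large as the inspected one. We take $\sigma,\alpha,m$ to be fixed in advance, with $r<N$. With independent data for every model and no ties, the FPR would be the *nominal level*
$$\tau=\frac{r+1}{N+1}.$$

**Sampling Model.** A *pipeline* is a measurable map $s(S,\xi)$ from an unordered collection $S$ of $n$ samples and an independent seed $\xi$ to an LDP. Here $S$ contains all the samples given to one run, including any probe candidates, and $\xi$ contains all other randomness.

The pool has $M\ge n$ samples. Put $k=M/n$ and $\rho=1/k$. Each shadow model uses an independent, uniformly random $n$-subset of the pool and its own seed. The benign inspected model uses $n$ further samples. The $M+n$ samples are either i.i.d. or merely exchangeable, as when a fixed benchmark is split at random. The FPR averages over all of this randomness.

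For i.i.d. data, our upper bounds also cover any independently trained model whose LDP is stochastically dominated by that of a fresh $n$-sample run, because the alarm is monotone in the inspected LDP. This is the dominance assumption of [1], required only on average over pools.

### 3.2 Overview of the Analysis

**Key Intuition.** If shadow models could also draw the inspected model's samples, all the LDPs would be exchangeable. The excess FPR therefore comes from what the pool is missing. Each missing sample moves the calibration distribution by at most $\rho$, and these movements mostly cancel. The worst case arises when the inspected model holds $t$ rare, influential samples, which happens with probability roughly $t^{-t}$. Such models matter only if they are numerous enough to fill the window in which the alarm threshold fluctuates.

**Outline of the Bounds.** Drawing $N$ shadow models gives a window of width $N^{-1/2}$. Under i.i.d. sampling the number of rare samples is random, so the width is at least $k^{-1/2}$. Under exchangeability that number can be fixed, and the width can fall to about $1/k$. Setting $t^{-t}$ equal to the width gives the excess in Thm. 4.3.

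### 3.3 Definitions

**Definition 3.1. (Worst-Case FPR)** For given $n,M,N,r$, let $\mathrm{FPR}^*_{\rm iid}$ and $\mathrm{FPR}^*_{\rm ex}$ be the suprema of the FPR over all pipelines and all i.i.d., respectively exchangeable, data laws.

**Definition 3.2. (Pool p-Value)** Let $s_0$ be the inspected LDP and $s_1$ a shadow LDP. The pool p-value is $G=\mathbb P(s_1\ge s_0\mid\text{data},s_0)$.

> **Remarks:** Given $G$, the number of shadow LDPs that reach $s_0$ is $\mathrm{Bin}(N,G)$. Let $B\sim\mathrm{Beta}(r+1,N-r)$ be independent of $G$. Since $B$ has the law of the $(r+1)$-th smallest of $N$ uniform variables,
> $$\mathrm{FPR}=\mathbb P(G\le B),\qquad\mathbb EB=\tau,\qquad\operatorname{Var}B\le\frac1{4N}.\tag{1}$$
> So a bound on $\mathbb P(G\le a)$ that is affine in $a\in[0,1]$ becomes a bound on the FPR on setting $a=\tau$.

## 4 FPR Certification

Complete proofs are in App. A.

**Theorem 4.1. (Small Pools)** For every $c\in[0,1]$,
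$$\frac{1+ck}{k+1}\,\mathbb P(B\ge c)\;\le\;\mathrm{FPR}^*_{\rm iid}\;\le\;\mathrm{FPR}^*_{\rm ex}\;\le\;\frac{1+2\tau k}{k+1}.$$

*Proof (sketch).* For the lower bound, let the LDP depend on the most extreme sample. For the upper bound, count disjoint pairs of training sets that both cause an alarm. ∎

> **Remarks:** No choice of $N$ or $\alpha$ certifies an FPR below $1/(k+1)$. As $N\to\infty$ with $k$ fixed, the lower bound approaches $\tau+(1-\tau)/(k+1)$. Thus the conclusion of [1, Cor. 4.3] can fail if dominance holds only on average over pools.

The next theorem removes the factor two.

**Theorem 4.2. (Finite-Sample Guarantee)** For every pipeline, all exchangeable data and all $a\in[0,1]$,
$$\mathbb P(G\le a)\le a+\frac{L(k)+3}{k}.$$
Consequently, $\mathrm{FPR}^*_{\rm ex}\le\tau+(L(k)+3)/k$ for all $n,M,N,r$.

*Proof (sketch).* Split the alarming training sets into a high-scoring part and a remaining slice. Every set in the slice is disjoint from unusually few sets in the high-scoring part. Up to a small error, this deficit is a sum over the samples in the set. It therefore has a Poisson-type tail, which forces the slice to be thin. ∎

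Our main theorem shows that the term $L(k)$ is necessary, and identifies the constant.

**Theorem 4.3. (Sharp Worst-Case FPR)** Let $k\to\infty$ and $N\to\infty$ at arbitrary relative rates, with $n\ge\log k$ and $\tau\to\tau_0\in(0,1)$. Then
$$\mathrm{FPR}^*_{\rm iid}=\tau+(1+o(1))\,\frac{1-\tau}{2k}\,L(\min\{N,k\}),$$
$$\mathrm{FPR}^*_{\rm ex}=\tau+(1+o(1))\,\frac{1-\tau}{2k}\,L(\min\{N,k^2\}).$$
The upper bounds hold for every $n$. The lower bounds hold even for pipelines that always return a perfectly accurate linear classifier.

*Proof (sketch).* For the lower bounds, mark a few samples and place the training sets with many marks at the alarm threshold. For the exchangeable upper bound, either refine the proof of Thm. 4.2 or linearize (1), depending on $N$. For i.i.d. data there is a dichotomy. Either individual samples have little influence, or their influence makes the threshold fluctuate on the scale $k^{-1/2+o(1)}$. ∎

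> **Remarks:** (1) (**Main Results**) Sharing data costs far less than either $\tau$ or $k^{-1/2}$ for large $k$, but no bound of the form $\tau+C/k$ holds. (2) At a fixed nominal level, more shadow models increase the leading term of the worst-case excess. (3) Ordinary conformal prediction has the same marginal guarantee for i.i.d. and exchangeable data. Here the two excesses differ by a factor of two once $N\ge k^2$. (4) The detection certificate of [1] holds for each realized calibration set, so it is unaffected.

## 5 Additional Results

### 5.1 Numerical Comparison

Table 1 evaluates the bounds for the settings $N=100$, $\alpha=0.05$ and $m\in\{0,20\}$ used in [1]. A pool of 5,000 samples with 1,000 per model has $k=5$. For $m=0$, the worst-case FPR then lies between 16.7% and 26.6%, against a nominal 5.9%. These are worst-case figures, not measurements on trained networks.

**Table 1:** Upper bounds on the FPR (%). Each cell shows the better of Thms. 4.1 and 4.2, with the p-value averaging bound in parentheses.

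| Nominal level | $k=5$ | $k=27$ | $k=256$ | $k=3125$ |
|---|---|---|---|---|
| 5.9 | 26.6 (43.2) | 15.0 (18.6) | 8.7 (12.6) | 6.2 (11.9) |
| 24.8 | 57.9 (74.6) | 47.0 (54.9) | 27.5 (50.1) | 25.0 (49.6) |

### 5.2 Other Resampling Schemes

**Theorem 5.1. (Spectral Guarantee)** Suppose the shadow datasets are conditionally i.i.d. given the inspected dataset, drawn from a Markov kernel that preserves its law. If the kernel has norm at most $\gamma$ on mean-zero $L^2$ functions, then
$$\mathrm{FPR}\le\tau+1.2\,\gamma^{2/3}.$$
The exponent $2/3$ is optimal, even for reversible kernels.

> **Remarks:** This covers class-stratified sampling, with data exchangeable within each class. Given the samples, the kernel is a tensor product of the operators in (T3) below, so $\gamma$ is the largest per-class sampling fraction. The theorem also shows that Thm. 4.2 cannot follow from the operator norm alone.

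### 5.3 Set Families

**Corollary 5.2. (Degeneracy Version of Erdős–Ko–Rado)** Let $a\in[0,1]$. Every family of $n$-subsets of $[M+n]$ with density greater than $a+(L(k)+3)/k$ has a nonempty subfamily in which each member is disjoint from more than $a\binom Mn$ members.

Conversely, fix $a_0\in(0,1)$ and let $k\to\infty$ with $n\ge\log k$. There are levels $a\to a_0$ and families of density $a+(1-a-o(1))L(k)/k$ that have no such subfamily.

## 6 Conclusion

We determined the worst-case cost of training CBD's shadow models on a shared pool. For small pools, the FPR can stay above $1/(k+1)$ however many models are trained. For large pools and $N\ge k$, the excess is of exact order $\log k/(k\log\log k)$. The upper bounds use no special property of the LDP, so they apply to any model-level statistic calibrated in this way. They do not cover choosing $\sigma$ or $m$ from the calibration set, as [1] suggests for practice.

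## Appendix A: Proof of Theorems

### A.1 Preliminaries

Write $\nu=M+n$, $\ell=\log k$ and $(x)_j=x(x-1)\cdots(x-j+1)$. For fixed $c,C>0$ and $x\to\infty$, we have $L(x^c)\sim cL(x)$, and
$$t\sim cL(x)\quad\Longrightarrow\quad(C/t)^t=x^{-c+o(1)}.\tag{2}$$

**Finite population.** A uniformly random permutation does not change the law of exchangeable data. Apply one, and condition on the unpermuted samples. The inspected set $S$ is then a uniform $n$-subset of $[\nu]$, and a shadow set $T$ is uniform among the $n$-subsets disjoint from $S$. The pair $(S,T)$ is exchangeable. Define $\mathcal K\varphi(S)=\mathbb E[\varphi(T)\mid S]$. All upper bounds for exchangeable data are proved in this model, uniformly in the population.

**Ranks.** For a score $s$ with law $\mu$, put $U=\mu((s,\infty))+\omega\,\mu(\{s\})$, where $\omega$ is an extra uniform variable in the seed. Then $U$ is uniform on $[0,1]$. For two runs, $U'<U$ implies $s'\ge s$.

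We use three classical results.

**(T1)** [13; 6, Thm. 4]. Let $X$ be a sum of independent centered variables, each at most $\kappa>0$, with total variance at most $v$. Then $\mathbb P(X\ge\kappa t)\le(ev/(\kappa^2t))^t$ for $t>0$. The same holds for sampling without replacement, with $v$ the variance of the corresponding sum with replacement.

**(T2)** [6, Sec. 5]. Let $F$ be the average of a symmetric $[0,1]$-valued function over all $n$-subsets of at least $kn$ i.i.d. samples. For $x>0$, each of the events $F-\mathbb EF\ge x$ and $F-\mathbb EF\le-x$ has probability at most $e^{-2\lfloor k\rfloor x^2}\le e^{-kx^2}$.

**(T3)** [12]. The operator $\mathcal K$ acts on orthogonal spaces $V_0,\dots,V_n$, which span all functions, with eigenvalues $(-1)^j(n)_j/(M)_j$. These have modulus at most $\rho^j$. The space $V_0$ consists of the constants, and $V_1$ of the functions $\sum_{i\in S}c_i$ with $\sum_{i\le\nu}c_i=0$.

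**Lemma A.1. (Thin Slice)** If $0<q<Q=\mathbb P(G\le a)$, then some $[0,1]$-valued function $\varphi$ with mean $q$ satisfies
$$Q\le q+\mathbb P(\mathcal K\varphi(S)\le a).$$

*Proof.* Choose $c\in\mathbb R$ and $\theta\in[0,1]$ so that
$$\chi(S,\xi)=\mathbf 1\{G\le a\}\big(\mathbf 1\{s>c\}+\theta\,\mathbf 1\{s=c\}\big)$$
has mean $q$. Put $\varphi(S)=\mathbb E_\xi\chi(S,\xi)$. The event $\{G\le a,\ s\le c\}$ has probability at least $Q-q$. On this event,
$$\mathcal K\varphi(S)\le\mathbb P(s(T,\xi')\ge c\mid S)\le G\le a.\qquad∎$$

**Lemma A.2. (Poisson-Type Tail)** Let $\varphi$ be $[0,1]$-valued with mean $q$. Then $k(q-\mathcal K\varphi)=X+Y$, where $\mathbb EY^2\le\rho^2/4$ and
$$\mathbb P\big(X\ge(1+\rho)\kappa t\big)\le\Big(\frac{e}{4\kappa^2t}\Big)^t$$
for all $t>0$ and all positive $\kappa\ge1-q$. The same bound holds for $-X$ when $\kappa\ge q$.

*Proof.* Let $X=\sum_{i\in S}c_i$ be the projection of $\varphi$ onto $V_1$. The bound on $Y$ follows from (T3) and $\operatorname{Var}\varphi\le1/4$. Since $\mathbf 1\{i\in S\}\in V_0\oplus V_1$,
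$$\mathbb E[\varphi\mid i\in S]-q=\mathbb E[X\mid i\in S]=\frac{M}{\nu-1}\,c_i.$$
Hence $-(1+\rho)q\le c_i\le(1+\rho)(1-q)$. The sum with replacement has variance $\frac{\nu-1}{M}\operatorname{Var}X\le(1+\rho)/4$. Apply (T1). ∎

**Lemma A.3. (Realizing a Score as an LDP)** Let the samples lie in $\{-1,1\}\times[0,1]$, labeled by their first coordinate. Every score $s(S,\xi)\in[0,3]$ is, after a strictly increasing transformation, the LDP of a pipeline that returns perfectly accurate linear classifiers.

*Proof.* Return $\operatorname{sign}(x^{(1)}-\theta)$ with $\theta=s/4$. For any probe points from the domain, its LDP is
$$\tfrac12\big[\Phi((\theta+1)/\sigma)+\Phi((\theta-1)/\sigma)\big],$$
where $\Phi$ is the standard Gaussian CDF. This is strictly increasing in $\theta$. ∎

### A.2 Proof of Thm. 4.1

For the lower bound, use Lemma A.3 with i.i.d. uniform second coordinates. With probability $c$, decided by the seed, let the score be $2$. Otherwise let it be the largest second coordinate in $S$. Then $G=c$ if the inspected score is $2$, and also if $S$ contains the largest of all $\nu$ second coordinates. So $\mathbb P(G\le c)\ge c+(1-c)/(k+1)$, and (1) gives the claim.

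For the upper bound, let $\varphi(S)=\mathbb P(G\le a\mid S)$, with mean $Q$. By exchangeability of $(S,T)$,
$$\langle\varphi,\mathcal K\varphi\rangle\le2\,\mathbb P(G\le a,\ s_1\ge s_0)\le2aQ.$$
By (T3), the left side is at least $Q^2-\rho Q(1-Q)$. Thus $Q\le(1+2ak)/(k+1)$, and (1) applies. ∎

### A.3 Proof of Thm. 4.2

Let $t=L(k)$ and $q=a+\rho[(1+\rho)t+1]$. If $Q=\mathbb P(G\le a)$ exceeds $q$, then Lemma A.1 and Lemma A.2 with $\kappa=1$ give
$$Q-q\le\Big(\frac e{4t}\Big)^t+\frac{\rho^2}4\le\frac{e+1}4\,\rho<\rho.$$
Since $\rho t\le1$, in either case $Q\le a+\rho(t+3)$. Now apply (1). ∎

### A.4 Proof of Thm. 4.3: Lower Bounds

Let $\Gamma=\min\{N,k\}$ in the i.i.d. case and $\Gamma=\min\{N,k^2\}$ in the exchangeable case. Fix a small $\epsilon>0$ and put
$$t=\lfloor(\tfrac12-\epsilon)L(\Gamma)\rfloor,\qquad\delta=\Gamma^{-1/2+\epsilon/2},\qquad x=(1-\tau-\epsilon)t.$$
Then $t\to\infty$ and $\rho t=o(\delta)$.

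Mark some samples through their second coordinate, and let $J(S)$ count the marks in $S$. With a uniform seed $\omega$, apply Lemma A.3 to the score
$$s=\begin{cases}2+\omega,&1\le J<t,\\1+\omega,&J\ge t,\\\omega,&J=0.\end{cases}$$

**Step 1: sizes of the tiers.** Consider a finite population with $j$ marks. Put $\lambda=j\rho$, $Q=\mathbb P(J\ge1)$ and $w=\mathbb P(J\ge t)$. Assume for now that
$$\tau+2\delta\le Q\le\tau+4\delta.\tag{3}$$
We have $Q\le\mathbb EJ=nj/\nu\le\lambda$ and $1-Q\le e^{-j/(k+1)}$. So $\lambda$ is bounded above and away from zero. In particular, $t\le\min\{n,j\}$ and $j\le M$ eventually.

Given that $S$ contains $t$ specified marks, it avoids the other marks with probability at least $1-Q$. Using $(j)_t\ge(j/e)^t$ and (2),
$$w\ge(1-Q)\binom nt\frac{(j)_t}{(\nu)_t}\ge(1-Q)\Big(\frac Q{et}\Big)^t=\Gamma^{-1/2+\epsilon+o(1)}.$$
Hence $w/\delta\to\infty$.

**Step 2: the effect of missing marks.** Let $P_i$ and $W_i$ be the probabilities of $J(T)=0$ and $J(T)\ge t$, given $J(S)=i$. Increasing $i$ by one unmarks one point of the pool. This has three consequences.

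- The law of $J(T)$ changes by at most $\rho$ in total variation.
- We have $P_i\le(1-\rho)P_{i+1}$. Indeed, given that $T$ avoids the other marks, it contains this point with probability at least $\rho$.
- We have $0\le W_i-W_{i+1}\le\rho\lambda/(t-1)$. Indeed, the event changes only if $T$ contains this point and $t-1$ other marks, and Markov's inequality applies.

Since $J(T)$ and $J(S)$ have the same law, we obtain $1-Q\le P_0+\rho\lambda$ and $w\le W_0$. Also $P_i\ge(1+i\rho)P_0$. Therefore, for every $\theta\in[0,1]$,
$$(Q-\theta w)-(1-P_i-\theta W_i)\ge i\rho\Big(1-Q-\rho\lambda-\frac\lambda{t-1}\Big)-\rho\lambda.\tag{4}$$

Let $U$ be the rank of the inspected score in this population. If $J(S)=i\ge t$, then $U=Q-\omega w$ and $G=1-P_i-\omega W_i$. So (4) gives $G\le U-\rho x$ eventually. If $J(S)<t$, the total variation bound gives $G\le U+\rho(t+\lambda)$.

**Step 3: the FPR.** By Step 2, $\mathbb P(G\le a)\ge a-\rho(t+\lambda)$ for every $a\in[0,1]$. If $|a-\tau|\le\delta$, then eventually
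$$Q-w+\rho(t+\lambda)\le a\le Q-\rho x.$$
For such $a$, the whole top tier $\{U\le Q-w\}$ has $G\le a$. So does the part of the middle tier with $U\le a+\rho x$. Thus $\mathbb P(G\le a)\ge a+\rho x$. Since $\mathbb P(|B-\tau|>\delta)\le\Gamma^{-\epsilon}$, (1) gives
$$\mathrm{FPR}\ge\tau+\rho x-o(\rho t),$$
uniformly over populations satisfying (3).

**Step 4: arranging (3).** As $j$ grows, $Q$ increases from $0$ to $1$ in steps of at most $\rho=o(\delta)$. In the exchangeable case, choose $j$ to satisfy (3) and order the population at random.

In the i.i.d. case, mark the samples independently, with a probability chosen so that $\mathbb EQ=\tau+3\delta$. Here $\delta\ge k^{-1/2+\epsilon/2}$. By (T2), condition (3) fails with probability at most $2e^{-k^\epsilon}=o(\rho)$.

Letting $\epsilon\to0$ proves both lower bounds. ∎

### A.5 Proof of Thm. 4.3: Exchangeable Upper Bound

Fix $\epsilon\in(0,1)$. We let $\epsilon\to0$ at the end of each case.

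**Case 1: $N>k^2/\ell^4$.** Here $\frac12L(\min\{N,k^2\})\sim L(k)$. Repeat the proof in A.3 with
$$\kappa=1-a+\epsilon,\qquad t=(1+\epsilon)L(k),\qquad q=a+\rho[(1+\rho)\kappa t+1].$$
By (2), $\mathbb P(G\le a)\le q+o(\rho)$ uniformly in $a$. This bound is affine in $a$, so (1) gives the claim.

**Case 2: $N\le k^2/\ell^4$.** Let $U$ and $U'$ be the ranks, in the finite population, of the inspected model and a shadow model. Given $(S,T)$, they are independent and atomless, so ties have probability zero. For $u\in[0,1]$, put
$$\varphi_u(S)=\mathbb P(U\le u\mid S),\qquad\Lambda_u=k\big(u-\mathcal K\varphi_u(S)\big).$$
Then $G\ge U-\rho\Lambda_U$.

**Step 1: a crude uniform bound.** Let $\Lambda^*=\sup_u|\Lambda_u|$. Since $\mathcal K\varphi_u$ is monotone in $u$ and $\Lambda_0=\Lambda_1=0$, we have $\Lambda^*\le1+\max_u|\Lambda_u|$, with the maximum over the at most $k$ points of $\rho\mathbb Z\cap(0,1)$. For each such point and large $k$, Lemma A.2 with $\kappa=1$ gives
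$$\mathbb E(|\Lambda_u|-2\ell-1)_+\le4\int_\ell^\infty y^{-y}\,dy+\rho^2\le3\rho^2.$$
Thus $\mathbb E(\Lambda^*-2\ell-2)_+\le3\rho$. The event $\mathcal B=\{\Lambda^*>6\ell\}$ therefore satisfies
$$\mathbb P(\mathcal B)\le\mathbb E[\Lambda^*\mathbf 1_{\mathcal B}]\le6\rho.$$

**Step 2: linearization.** Let $H(a)=\mathbb P(B\ge a)$, and let $b$ be the density of $B$, extended by zero. It is unimodal, and $\bar b=\max b=O(\sqrt N)$ by Stirling's formula. Hence $\int|b(u+y)-b(u)|\,du\le2\bar b|y|$.

Consider the error $|H(U-\rho\Lambda_U)-H(U)-\rho\Lambda_Ub(U)|$. Outside $\mathcal B$ it is at most $\int_{|y|\le6\rho\ell}|b(U+y)-b(U)|\,dy$, whose mean is at most $2\bar b(6\rho\ell)^2=O(\rho)$. On $\mathcal B$ it is at most $1+\rho\bar b\Lambda^*$, which contributes $O(\rho)$ by Step 1. Since $\mathrm{FPR}=\mathbb EH(G)$ and $\mathbb EH(U)=\tau$,
$$\mathrm{FPR}\le\tau+\rho\,\mathbb E[b(U)\Lambda_U]+O(\rho).\tag{5}$$

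**Step 3: one interval.** Let $I=[u,u+z]\subset[0,1]$ and $g=\varphi_{u+z}-\varphi_u$. By exchangeability of $(U,U')$ and (T3),
$$\mathbb E[\mathbf 1_I(U)(\Lambda_U-\Lambda_u)]=k\Big(\frac{z^2}2-\mathbb P(u<U'<U\le u+z)\Big)=\frac k2\big(z^2-\langle g,\mathcal Kg\rangle\big)\le\frac z2.$$
Put $t=(\frac12+\epsilon)L(N)$ and $x_u=(1+\rho)(1-u+\epsilon)t+1$. Integrating the tail in Lemma A.2 and using (2) gives, uniformly in $u$,
$$\mathbb E(\Lambda_u-x_u)_+\le N^{-1/2-\epsilon+o(1)}+\rho^2=o(1/\bar b).$$
Consequently,
$$\mathbb E[\mathbf 1_I(U)\Lambda_U]\le z(x_u+\tfrac12)+o(1/\bar b).\tag{6}$$

**Step 4: integration.** Write $b=\int_0^{\bar b}\mathbf 1_{I_c}\,dc$, where $I_c=\{b\ge c\}=[u_c,u_c+z_c]$. Then
$$\int z_c\,dc=1,\qquad\int z_c\big(u_c+\tfrac12z_c\big)\,dc=\tau,\qquad\int\tfrac14z_c^2\,dc\le\mathbb E|B-\tau|=o(1).$$
So $\int z_c(1-u_c)\,dc=1-\tau+o(1)$. Integrating (6) over $c$ gives
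$$\mathbb E[b(U)\Lambda_U]\le(1-\tau+\epsilon+o(1))\,t.$$
Substituting in (5) completes the proof. ∎

### A.6 Proof of Thm. 4.3: I.I.D. Upper Bound

For $N\le k$ the bound follows from A.5. For $N>k$ we work directly with the i.i.d. samples $z_1,\dots,z_\nu$, of which the first $M$ form the pool.

Given a bounded symmetric function $\varphi$ of $n$ samples, let $F$ be its average over the $n$-subsets of the pool, and $F^+$ its average over the $n$-subsets of all $\nu$ samples. Put
$$g(z)=\mathbb E[\varphi\mid z_1=z]-\mathbb E\varphi,\qquad A=\sum_{i>M}g(z_i),\qquad p=n/\nu.$$

**Lemma A.4. (Two U-Statistic Estimates)**

(a) We have $F^+-F=pA+E$, where $\operatorname{Var}A\le\operatorname{Var}\varphi$ and $\mathbb EE^2\le2\rho^3\operatorname{Var}\varphi$.

(b) If $0\le\varphi\le1$, $k\ge2$ and $\operatorname{Var}A>0$, then every interval $I$ satisfies
$$\mathbb P(F\in I)\le\frac{|I|+3\rho}{\sqrt{\rho\operatorname{Var}A}}.$$

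*Proof.* Let $v_j$ be the variance of the degree-$j$ part of the Hoeffding decomposition of $\varphi$ [14]. Then $\sum_{j\ge1}v_j=\operatorname{Var}\varphi$ and $v_1=\operatorname{Var}A$. The degree-$j$ parts of $F$ and $F^+$ have variances $\rho_jv_j$ and $p_jv_j$, where $\rho_j=(n)_j/(M)_j$ and $p_j=(n)_j/(\nu)_j$.

(a) The variable $F^+$ is the conditional mean of $F$ given the unordered samples. Also, $pA$ is an orthogonal component of $F^+-F$. Hence
$$\mathbb EE^2=(\rho-p-p^2)v_1+\sum_{j\ge2}(\rho_j-p_j)v_j.$$
Here $\rho-p-p^2=\rho p^2\le\rho^3$. Next, $\rho_2-p_2\le\rho^2(\frac n\nu+\frac n{\nu-1})\le2\rho^3$. Finally, $\rho_j\le\rho^3$ for $j\ge3$.

(b) We use the concentration-inequality form of Stein's method, as in [15]. Write $F=\mathbb EF+X+R$, where $X=\rho\sum_{i\le M}g(z_i)$ has variance $d^2=\rho v_1$. Resample $z_i$ independently, and let $D_i$ and $R_i$ be the resulting decreases in $X$ and $R$. Then
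$$|D_i|\le\rho,\qquad\sum_i\mathbb ED_i^2=2d^2,\qquad\operatorname{Var}\sum_iD_i^2\le2\rho^2d^2,\qquad\sum_i\mathbb ER_i^2=2\sum_{j\ge2}j\rho_jv_j\le\rho^2.$$
Let $\psi$ be continuous, with slope $1$ within distance $\rho$ of $I$ and slope $0$ elsewhere, centered so that $|\psi|\le|I|/2+\rho$. By exchangeability and Cauchy–Schwarz,
$$\begin{aligned}d\big(\tfrac12|I|+\rho\big)\ge\mathbb E[X\psi(F)]&=\tfrac12\sum_i\mathbb E\big[D_i\big(\psi(F)-\psi(F-D_i-R_i)\big)\big]\\&\ge\tfrac12\,\mathbb E\Big[\mathbf 1\{F\in I\}\sum_iD_i^2\Big]-\frac{\rho d}{\sqrt2}\\&\ge d^2\,\mathbb P(F\in I)-\sqrt2\,\rho d.\end{aligned}$$
Rearranging proves (b). ∎

Fix $\epsilon\in(0,1)$ and $a\in[0,1]$. Put
$$t=(\tfrac12+\epsilon)L(k),\qquad x=(1-a+\epsilon)t,\qquad y=\sqrt\ell=o(L(k)).$$
By (1), it suffices to prove, uniformly in $a$, $n$, the data law and the pipeline, that
$$\mathbb P(G\le a)\le a+\rho(x+3y)+O(\rho).\tag{7}$$

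**Step 1: comparison with a valid p-value.** Now define ranks from the unconditional law of the score. The inspected rank $U$ is uniform and independent of the pool. For $u\in\mathbb R$, let $\varphi_u$ be the probability that a run on given samples has rank at most $u$. Denote the associated variables by $F_u,F_u^+,A_u,E_u$. Then $G\ge F_U$ almost surely.

Let $V$ be $U$ rounded up to the grid $a+\rho\mathbb Z$. Given the pool, $F_u$ is monotone in $u$ and $U$ is uniform, so
$$\mathbb P(G\le a)\le\mathbb P(F_V\le a)+\rho.$$
The function $u\mapsto F_u^+$ is the CDF of $U$ given the unordered samples. Hence $\mathbb P(F_V^+\le c)\le\mathbb P(F_U^+\le c)\le c$ for $c\ge0$. Thus (7) follows once we show that
$$\mathcal E=\{F_V\le a,\ \ F_V^+>a+\rho(x+3y)\}$$
has probability $O(\rho)$.

**Step 2: localization.** Let $\eta=\rho\lceil\sqrt{k\ell}\,\rceil$, and let $\mathcal U$ be the set of $O(k\eta)$ grid points within $\eta$ of $a$. On $\mathcal E$:

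- $V>a+\eta$ forces $a+\eta<1$ and $F_{a+\eta}\le a$;
- $V<a-\eta$ forces $a-\eta>0$ and $F^+_{a-\eta}>a$.

By (T2), each case has probability at most $e^{-k\eta^2}\le\rho$.

For $u\in\mathcal U$, the function $\varphi_u-\varphi_a$ has range of length at most $1$ and variance at most $\eta$. Outside an event of probability $O(\rho)$, we therefore have, for all $u\in\mathcal U$,
$$A_u-A_a\le y,\qquad E_u-E_a\le\rho y,\qquad E_a\le\rho y,\qquad A_a\le\ell.$$
Indeed, by (T1), Lemma A.4(a) and Chebyshev's inequality, the four failure probabilities are at most
$$|\mathcal U|(e\eta/y)^y,\qquad2|\mathcal U|\rho\eta/\ell,\qquad\rho/\ell,\qquad(e/\ell)^\ell,$$
and each is $O(\rho)$.

When these bounds hold and $V\in\mathcal U$, we have $F_V^+-F_V\le\rho((A_a)_++3y)$. Then $\mathcal E$ forces $A_a>x$ and $a-\rho\ell<F_V\le a$. The pair $(A_a,V)$ is independent of the pool, so
$$\mathbb P(\mathcal E)\le O(\rho)+\mathbb P(A_a>x)\,\max_{u\in\mathcal U}\mathbb P(a-\rho\ell<F_u\le a).\tag{8}$$

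**Step 3: the dichotomy.** Let $v=\operatorname{Var}A_a\le1/4$. The summands of $A_a$ are at most $1-a$, so (T1) gives
$$\mathbb P(A_a>x)\le\Big(\frac{ev}{\epsilon^2t}\Big)^t.$$

If $v\le\ell^{-2}$, this is at most $\ell^{-2t}\le L(k)^{-L(k)}=\rho$ for large $k$.

If $v>\ell^{-2}$, it is at most $k^{-1/2-\epsilon+o(1)}$ by (2). In this case, every $A_u$ with $u\in\mathcal U$ has standard deviation at least $\ell^{-1}-\sqrt\eta\ge(2\ell)^{-1}$. By Lemma A.4(b), the maximum in (8) is $O(\ell^2k^{-1/2})$, so the product is $o(\rho)$.

In both cases $\mathbb P(\mathcal E)=O(\rho)$, which proves (7). Letting $\epsilon\to0$ completes the proof of Thm. 4.3. ∎

### A.7 Proof of Thm. 5.1

Identity (1) and Lemma A.1 hold for any such kernel, with the same proofs. Taking $q=a+x$ and applying Chebyshev's inequality gives
$$\mathbb P(G\le a)\le a+x+\frac{\gamma^2}{4x^2}.$$
Minimizing over $x>0$ gives the upper bound.

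For optimality, let the state $u$ be uniform on $[0,1]$, with score $-u$. Fix $z\in(0,\frac14]$. Let $e_1$ equal $1$ on $[0,\frac12]$ and $-1$ elsewhere. Let $e_2$ equal $0$ on $[0,\frac12]$, $1$ on $(\frac12,\frac12+z]$, and $-2z/(1-2z)$ elsewhere. These functions are centered and orthogonal, with $|e_2|\le1$ and $\|e_2\|_2^2\le2z$. Hence
$$1-2z\,[e_1(u)e_2(u')+e_2(u)e_1(u')]$$
is a symmetric transition density, with norm at most $\gamma=(2z)^{3/2}$ on mean-zero functions.

For $u\le\frac12$ we have $G=u$. For $u\in(\frac12,\frac12+z]$ we have $G=\frac12-z+(1+4z)(u-\frac12)$. Therefore
$$\mathbb P\big(G<\tfrac12\big)\ge\tfrac12+\tfrac12z=\tfrac12+\tfrac14\gamma^{2/3}.$$
Now let $N\to\infty$ with $\tau=\frac12$ in (1). ∎

### A.8 Proof of Cor. 5.2

Suppose a family has no such subfamily. Then its members can be deleted one at a time, each being disjoint from at most $a\binom Mn$ of those that remain. Assign increasing scores in the order of deletion, and a lower score to all nonmembers. Every member has $G\le a$, so Thm. 4.2 bounds the density of the family.

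For the converse, use the population of A.4 with $\Gamma=k^2$ and $\tau=a_0$. Take the family $\{J\ge1\}$, which has density $Q$, and put $a=Q-\rho x$. Consider a nonempty subfamily.

- If some member has $J\ge t$, then (4) with $\theta=0$ shows that it is disjoint from at most $a\binom Mn$ members.
- Otherwise, (4) with $\theta=1$ shows that every member is disjoint from at most $(Q-w+\rho\lambda)\binom Mn\le a\binom Mn$ members.

Letting $\epsilon\to0$ slowly gives $Q-a=(1-a-o(1))L(k)/k$. ∎
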